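# Greedy inference with folded lazy maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that greedy compositions of low-rank transport maps converge in Kullback–Leibler (KL) divergence when a gradient penalty is added to the training of each layer, and we determine the sharp dependence of the error on depth. The penalty changes neither the densities that a layer can represent nor its optimal loss. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the diagnostic matrix of a target with finite relative Fisher information. After $\ell$ layers of rank $r\ge2$, each acting on the leading eigenvectors of the current diagnostic matrix, the error is at most $\frac12\sum_{i>\ell(r-1)+1}\lambda_i$ plus the training tolerances. Hence $\lceil (d-1)/(r-1)\rceil$ greedy layers reach any prescribed accuracy. Both the index $\ell(r-1)+1$ and the constant $\frac12$ are optimal for this choice of subspaces. Convergence persists with inexact diagnostic matrices and with training in the reverse KL divergence. Without the penalty, or with $r=1$, the algorithm can fail to make any progress.

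## 1 Introduction

Transport methods approximate a posterior $\pi$ on $\mathbb R^d$ by the image $T_\sharp\rho$ of the standard Gaussian $\rho$ under an invertible map. To avoid fitting functions of $d$ variables, Brennan, Bigoni, Zahm, Spantini and Marzouk [3] compose *lazy maps*, each nonlinear in only $r$ directions. Layer $\ell$ is fitted to the pullback of $\pi$ through the earlier layers, called the residual. Its directions are the leading eigenvectors of a gradient-based diagnostic matrix.

The main convergence result for this construction [3, Proposition 3] asserts weak convergence, without a rate. It assumes that every subspace captures a fixed fraction of the largest non-Gaussianity among the $r$-dimensional marginals of the residual. The eigenvectors used by the algorithm need not satisfy this assumption (§4.1). The result also concerns training in the forward KL divergence, whereas the algorithm uses the reverse one. Finally, its proof establishes weak convergence of the residuals to $\rho$. Because the map changes with $\ell$, this alone does not control the approximations of $\pi$.

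The same scheme of proof, which goes back to projection pursuit [9, 11], gives weak convergence of the transformed variable in Gaussianization [4, 14]. Later work provides lower bounds on the depth needed with random rotations [7] and rates for slice matching between Gaussians [18]. Chen and Liu [5] study a close relative of lazy maps trained in the reverse divergence. They prove a stationarity guarantee for general targets and a contraction estimate for Gaussian ones. Spectral error bounds are available for a single lazy layer [3, 20] and have been sharpened in [13], but they do not improve with depth. We know of no earlier result that gives KL convergence of greedy lazy maps for general targets.

Here we obtain such a result by using a freedom that [3] leaves unspecified. The loss of a layer depends only on its pushforward density, but the next residual depends on the map itself. We resolve this ambiguity with a penalty, and prove that $\ell$ greedy layers of rank $r$ then satisfy the error bound that [3] gives for one layer of rank $\ell(r-1)+1$.

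The analysis has two ingredients. First, a lazy layer leaves the diagnostic matrix unchanged on the directions that it does not use. Second, a Gaussian-preserving diffeomorphism, which we call a *fold*, can make that matrix arbitrarily small on all but one of the directions that the layer does use. Each layer therefore creates $r-1$ small eigenvalues, and the eigenvector rule protects them afterwards.

Several ideas here have precedents. Non-uniqueness caused by measure-preserving maps is familiar from nonlinear independent component analysis [12], and Morel et al. [15] exploit it to lower the transport cost of a flow. Oscillating curves that spread one variable over several dimensions appear in [1, 16]. Gradient penalties on inactive coordinates are used in nonlinear dimension reduction [2, 19, 21]. Our contribution is an exactly Gaussian-preserving fold with uniform control of one derivative, and the resulting analysis of the greedy algorithm.

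**Preliminaries.** We identify distributions with their densities, write $T^\sharp\mu=(T^{-1})_\sharp\mu$, and let $\rho_k$ be the standard Gaussian on $\mathbb R^k$. Diffeomorphisms are $C^1$. A positive density $\mu$ is *admissible* if $\log(\mu/\rho)$ is locally Lipschitz and the diagnostic matrix
$$H(\mu)=\int\Big(\nabla\log\frac\mu\rho\Big)\Big(\nabla\log\frac\mu\rho\Big)^{\!\top}\mathrm d\mu$$
has finite trace. Finiteness is already needed to define the algorithm of [3].

For a positive semidefinite matrix $M$, let $\operatorname{Tr}_WM$ be its trace on a subspace $W$. Let $\sigma_k(M)$ be the sum of its $k$ *smallest* eigenvalues, with $\sigma_k=0$ for $k\le0$. Ky Fan's principle [8] states that $\sigma_k(M)=\min_{\dim W=k}\operatorname{Tr}_WM$.

The Gaussian logarithmic Sobolev inequality [10] reads $\mathcal D_{\rm KL}(\mu\|\rho)\le\frac12\operatorname{Tr}H(\mu)$. Let $\mu_{W|W^\perp}$ be the conditional law of the $W$-component given the $W^\perp$-component, and $\rho_W$ the standard Gaussian on $W$. Applying the inequality conditionally gives, as in [20],
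$$\mathbb E_\mu\,\mathcal D_{\rm KL}(\mu_{W|W^\perp}\|\rho_W)\le\tfrac12\operatorname{Tr}_WH(\mu).\tag{1}$$

Folded lazy maps are introduced in §2. The convergence results are in §3, and §4 shows that the hypotheses are needed and the main bound is sharp. Proofs are collected in the appendices.

## 2 Folded lazy maps

Unless stated otherwise, $2\le r<d$. Let $U=[U_r\ U_\perp]$ be an orthogonal matrix whose first $r$ columns form $U_r$. As in [3], $\mathcal T_r(U)$ is the set of maps
$$T(z)=U_r\,\tau(z_1,\dots,z_r)+U_\perp z_\perp,\qquad z_\perp=(z_{r+1},\dots,z_d),$$
where $\tau$ is a diffeomorphism of $\mathbb R^r$. For such a map $T_\sharp\rho=g\rho$, where $g(x)=(\tau_\sharp\rho_r/\rho_r)(U_r^\top x)$. If $\mu=f\rho$, then
$$\frac{T^\sharp\mu}{\rho}=\frac fg\circ T.\tag{2}$$
The function $g\circ T$ does not depend on $z_\perp$, so $\nabla_{z_\perp}\log(T^\sharp\mu/\rho)=U_\perp^\top(\nabla\log f)\circ T$ almost everywhere. If $\mu$ and $T^\sharp\mu$ are admissible, it follows that
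$$\big(H(T^\sharp\mu)_{ij}\big)_{i,j>r}=U_\perp^\top H(\mu)U_\perp.\tag{3}$$

A layer is trained with the *forward loss* $\mathcal K(T)=\mathcal D_{\rm KL}(\mu\|T_\sharp\rho)$ or the *reverse loss* $\mathcal K(T)=\mathcal D_{\rm KL}(T_\sharp\rho\|\mu)$. In either case let $\mathcal K^\star$ be the infimum over $\mathcal T_r(U)$. A bar denotes conditional expectation under $\rho$ given $U_r^\top x$, and we set
$$G(\mu,U)=\mathcal D_{\rm KL}\big((U_r^\top)_\sharp\mu\,\|\,\rho_r\big).$$
For the forward loss we have (see [3, 20] and Appendix A.1)
$$\mathcal K^\star=\mathcal D_{\rm KL}(\mu\|\bar f\rho)=\mathcal D_{\rm KL}(\mu\|\rho)-G(\mu,U)\le\tfrac12\operatorname{Tr}\big(U_\perp^\top H(\mu)U_\perp\big).\tag{4}$$

Many maps have the same loss. We distinguish between them by the *transverse energy* of the residual,
$$\mathcal E(\nu)=\sum_{i=2}^rH(\nu)_{ii}.$$
The first coordinate is deliberately left out. The following proposition shows that this energy can be made small at no cost in the loss.

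**Proposition 1 (Folding).** *Let $\mu$ be admissible and $U$ orthogonal. For the reverse loss, assume also that $\mathcal D_{\rm KL}(\rho\|\mu)<\infty$.*

*(a) Let $T\in\mathcal T_r(U)$ with $T^\sharp\mu$ admissible. For every $\eta>0$ there is $\tilde T\in\mathcal T_r(U)$ such that $\tilde T_\sharp\rho=T_\sharp\rho$, the residual $\tilde T^\sharp\mu$ is admissible, and $\mathcal E(\tilde T^\sharp\mu)\le\eta$.*

*(b) For every $\varepsilon>0$ there is $T\in\mathcal T_r(U)$ such that $T^\sharp\mu$ is admissible and*
$$\mathcal K(T)+\tfrac12\mathcal E(T^\sharp\mu)\le\mathcal K^\star+\varepsilon.\tag{5}$$

Appendix A.1 contains the proof. We call a map as in (b) an *$\varepsilon$-folded map for $\mu$*. By (b), the penalized and unpenalized losses have the same infimum, so these maps are exactly the $\varepsilon$-minimizers of the penalized loss. By (a), if $\mathcal K$ has a minimizer with admissible residual, then for every $\varepsilon>0$ some exact minimizer of $\mathcal K$ is $\varepsilon$-folded. In that case the penalty need only break ties.

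## 3 Deep compositions of folded maps

We write $\mathfrak T_\ell=T_1\circ\dots\circ T_\ell$, $\pi_\ell=\mathfrak T_\ell^\sharp\pi$ and $H_\ell=H(\pi_\ell)$, with $\mathfrak T_0$ the identity. Inserting the penalty into the greedy procedure of [3] gives the following algorithm.

> **Algorithm 1: Greedy composition of folded lazy maps.**
>
> Input: a target $\pi$, a rank $r$, and tolerances $\varepsilon_\ell>0$. For $\ell=1,2,\dots$:
>
> 1. Let $U^\ell$ contain orthonormal eigenvectors of $H_{\ell-1}$, in order of decreasing eigenvalue.
> 2. Let $T_\ell\in\mathcal T_r(U^\ell)$ be any $\varepsilon_\ell$-folded map for $\pi_{\ell-1}$.
> 3. Set $\pi_\ell=T_\ell^\sharp\pi_{\ell-1}$.

Every step can be carried out, by Proposition 1. Since $H_{\ell-1}$ is usually known only approximately, we allow step 1 to return any orthogonal $U^\ell$ such that, for some $t_\ell\in(0,1]$,
$$t_\ell\,\sigma_k\big(U_\perp^{\ell\top}H_{\ell-1}U_\perp^\ell\big)\le\sigma_k(H_{\ell-1}),\qquad1\le k\le d-r.\tag{6}$$
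Exact eigenvectors give $t_\ell=1$. The eigenvectors of any $\widehat H$ with $\alpha H_{\ell-1}\preceq\widehat H\preceq\beta H_{\ell-1}$, where $0<\alpha\le\beta$, give $t_\ell=\alpha/\beta$. Indeed, the span $W$ of its last $k$ eigenvectors lies in the range of $U^\ell_\perp$, and $\alpha\operatorname{Tr}_WH_{\ell-1}\le\sigma_k(\widehat H)\le\beta\sigma_k(H_{\ell-1})$.

Our main result, proved in Appendix A.2, involves the depth
$$L=\Big\lceil\frac{d-1}{r-1}\Big\rceil.$$

**Proposition 2 (Spectral convergence).** *Let $\pi$ be admissible and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H(\pi)$. Every run of Algorithm 1 with the forward loss satisfies, for all $\ell\ge1$,*
$$\mathcal D_{\rm KL}\big(\pi\|(\mathfrak T_\ell)_\sharp\rho\big)\le\frac12\sum_{i>\ell(r-1)+1}\lambda_i+\sum_{j=\max(1,\ell-L+1)}^\ell\varepsilon_j.\tag{7}$$
*More generally, if step 1 is replaced by (6), then*
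$$\mathcal D_{\rm KL}\big(\pi\|(\mathfrak T_\ell)_\sharp\rho\big)\le\frac1{2\,t_1\cdots t_\ell}\sum_{i>\ell(r-1)+1}\lambda_i+\sum_{j=\max(1,\ell-L+1)}^\ell\frac{\varepsilon_j}{t_{j+1}\cdots t_\ell}.\tag{8}$$
*The sum of eigenvalues is empty for $\ell\ge L$. In particular, if $\inf_\ell t_\ell>0$ and $\varepsilon_\ell\to0$, then $(\mathfrak T_\ell)_\sharp\rho\to\pi$ in KL divergence, and hence in total variation and weakly.*

For $\ell=1$, (7) is the single-layer bound [3, Proposition 2]. Each further layer removes $r-1$ more eigenvalues of the *initial* diagnostic matrix, so the depth needed can be read off before training. With $\varepsilon_j=\varepsilon/L$, the error after $L$ layers is at most $\varepsilon$ for every admissible target. Only the last $L$ tolerances enter the bound, so early training errors are forgotten. Moreover, $t_\ell$ may tend to zero at any prescribed speed if the tolerances are reduced accordingly.

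When $\pi$ is known only up to normalization, one trains with the reverse loss. The same depth suffices, as we prove in Appendix A.3.

**Proposition 3 (Reverse training).** *Let $\pi$ be admissible with $\mathcal D_{\rm KL}(\rho\|\pi)<\infty$, and let $t\in(0,1]$. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Every run with the reverse loss that satisfies (6), with $t_\ell\ge t$ and $\varepsilon_\ell\le\varepsilon'$ for $\ell\le L$, has*
$$\mathcal D_{\rm KL}\big((\mathfrak T_L)_\sharp\rho\,\|\,\pi\big)\le\varepsilon.$$
*Consequently, if $t_\ell\ge t$ for all $\ell$, the tolerances can be chosen $L$ layers at a time so that $\mathcal D_{\rm KL}((\mathfrak T_\ell)_\sharp\rho\|\pi)\to0$.*

The experiments of [3] use a matrix $H^{\rm B}$, obtained by integrating against $\rho$ in the definition of $H$. This choice is covered when $V=\log(\pi/\rho)$ is $C^1$ and bounded, with bounded gradient. The proof of Proposition 1 then provides folded exact minimizers with bounded Jacobian. By (2), their residuals have the same regularity, and the oscillation of the log-ratio at most doubles at each layer. For these layers, the eigenvectors of $H^{\rm B}_{\ell-1}$ satisfy (6) with $t_\ell=\exp(-2^{\ell-1}(\sup V-\inf V))$.

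We finally return to the selection rule assumed in [3, Proposition 3], namely
$$G(\pi_{\ell-1},U^\ell)\ge t_\ell\sup_UG(\pi_{\ell-1},U).\tag{9}$$
There $t_\ell$ is constant, and the case $t_\ell\to0$, in the spirit of [17], is left open.

**Proposition 4 (Selection by marginals).** *Let $\pi$ be admissible and let $U^1,U^2,\dots$ be orthogonal. Let $T_\ell\in\mathcal T_r(U^\ell)$ be $\varepsilon_\ell$-folded for $\pi_{\ell-1}$ with the forward loss, and put $D_\ell=\mathcal D_{\rm KL}(\pi\|(\mathfrak T_\ell)_\sharp\rho)$.*

*(a) If $r>d/2$ and (9) holds, then for $\ell\ge2$*
$$D_\ell\le(1-t_\ell)D_{\ell-1}+t_\ell\varepsilon_{\ell-1}+\varepsilon_\ell.$$
*Thus $D_\ell\to0$ whenever $\sum t_\ell=\infty$ and $\sum\varepsilon_\ell<\infty$.*

*(b) For any $r\ge2$, let $W_\ell$ be spanned by eigenvectors of $H_{\ell-1}$ for its $\min\{(\ell-1)(r-1),d-r\}$ smallest eigenvalues. If $U^\ell_r\perp W_\ell$ for all $\ell\le L$, then $D_L\le\varepsilon_1+\dots+\varepsilon_L$. For $\ell\le L$, imposing $U_r\perp W_\ell$ lowers the supremum in (9) by at most $\varepsilon_1+\dots+\varepsilon_{\ell-1}$.*

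See Appendix A.4. By (b), for every $r\ge2$, any accuracy can be reached in $L$ layers while satisfying (9) up to an arbitrarily small additive error.

## 4 Analytical examples

From now on $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $s$ is the sine function rescaled to have period $1$.

### 4.1 A target on which unfolded maps stall

Let $1\le r<d$ and $v=\log(1+s/2)$, and define
$$\log\frac\pi\rho(x)=v\Big(\Phi(x_d)+a\sum_{i=1}^r\cos x_i\Big).$$
Under $\rho$, the variable $\Phi(x_d)$ is uniform on $(0,1)$. Hence, given $x_1,\dots,x_r$, the conditional mean of $\pi/\rho$ is $1$ and that of $\log(\pi/\rho)$ is constant.

The density is even in each of $x_1,\dots,x_{d-1}$, so $H(\pi)$ is diagonal. Its first $r$ diagonal entries are a fixed positive multiple of $a^2$, its last is bounded uniformly in $a$, and the others vanish. The same holds for $H^{\rm B}$. For large $a$ the selected subspace is therefore $\operatorname{span}(e_1,\dots,e_r)$. On it $G=0$, so (9) fails for every $t_1>0$, by the Cramér–Wold theorem.

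By (10) and (12) below, the best lazy approximation on this subspace is $\rho$ itself, for both losses. If it is represented by the monotone triangular map or the optimal transport map, then $\tau$ is the identity. The residual is an orthogonal image of $\pi$, and the argument repeats. Thus $(\mathfrak T_\ell)_\sharp\rho=\rho\ne\pi$ for all $\ell$, although every layer is an exact minimizer.

The penalty therefore cannot simply be dropped from Propositions 2 and 3. Neither can the assumption $r\ge2$, since for $r=1$ the penalty is zero. For $r\ge2$, on the other hand, $H(\pi)$ has rank at most $r+1\le2r-1$, and (7) bounds the error of two folded layers by $\varepsilon_1+\varepsilon_2$.

### 4.2 Targets on which the bound is sharp

One might hope that a better choice of layers would remove $r$ eigenvalues at a time. This is impossible, however the layers are trained.

**Proposition 5 (Sharpness).** *For all $2\le r<d$ and $0<c<\frac12$ there is a smooth admissible $\pi$, with $H(\pi)$ positive definite, that has the following property. Let each $U^\ell$ be chosen as in step 1 of Algorithm 1, and let $T_\ell\in\mathcal T_r(U^\ell)$ be arbitrary maps with admissible residuals. Then for all $\ell\ge1$*
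$$\mathcal D_{\rm KL}\big(\pi\|(\mathfrak T_\ell)_\sharp\rho\big)\ge c\sum_{i>\ell(r-1)+1}\lambda_i.$$

The target is constructed in Appendix A.5. It follows that $L$ is exactly the worst-case depth needed for arbitrary accuracy under the eigenvector rule.

No other rule can save more than a factor of two. If $\ell r<d$, then identity (15) below shows that $(\mathfrak T_\ell)_\sharp\rho$ has a standard normal marginal in some direction. Its error for $\pi=\mathcal N(0,2I_d)$ is then at least $(1-\log2)/2$. So $\lceil d/r\rceil\ge L/2$ layers are necessary.

## 5 Conclusions

With a penalty that leaves the optimal loss of each layer unchanged, greedy lazy maps of any rank $r\ge2$ converge in KL divergence for every admissible target. The error obeys a sharp spectral bound, and the subspaces are the eigenspaces that the algorithm already computes.

Like the convergence result of [3], ours allow all $r$-dimensional diffeomorphisms as layers. The folds oscillate more as the tolerance decreases, and we do not bound the cost of representing or training them. They can also increase $(H_\ell)_{11}$, so we do not claim that $\operatorname{Tr}H_\ell\to0$. The appropriate stopping criterion for forward training is $\frac12\sigma_{d-r}(H_{\ell-1})+\varepsilon_\ell$, which bounds the error of Algorithm 1 and tends to zero with the tolerances. Whether (9) alone suffices for folded maps when $r\le d/2$ is not settled here.

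## A Proofs

We use two lemmas, which are proved in Appendices B and C.

**Lemma 1 (Folds).** *There are smooth diffeomorphisms $\Gamma_n$ of $\mathbb R^2$, each with bounded Jacobian matrix, such that $(\Gamma_n)_\sharp\rho_2=\rho_2$, $|\partial_2\Gamma_n|\le4$ everywhere, and $\partial_2\Gamma_n\to0$ in $\rho_2$-probability.*

**Lemma 2 (Triangular maps).** *Let $h\in C^1(\mathbb R^r)$ be bounded, with bounded gradient. There is a diffeomorphism $\tau$ with bounded Jacobian matrix such that $\tau_\sharp\rho_r\propto e^h\rho_r$.*

### A.1 Proof of Proposition 1

(a) Let $\nu=e^V\rho$ be admissible and fix $i\in\{2,\dots,r\}$. Let $\Lambda_n$ act as $\Gamma_n$ on $(z_1,z_i)$ and as the identity on the other coordinates. Since $\Lambda_n$ preserves $\rho$, we have $\Lambda_n^\sharp\nu=e^{V\circ\Lambda_n}\rho$. This density is admissible because $\nabla\Lambda_n$ is bounded. The chain rule gives $H(\Lambda_n^\sharp\nu)_{jj}=H(\nu)_{jj}$ for $j\notin\{1,i\}$, and
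$$H(\Lambda_n^\sharp\nu)_{ii}\le\int\big|\partial_2\Gamma_n\big(\Gamma_n^{-1}(x_1,x_i)\big)\big|^2\,|\nabla V(x)|^2\,\mathrm d\nu(x).$$
The first factor is at most $16$. It tends to zero in $\rho$-probability, because $\Gamma_n^{-1}$ preserves $\rho_2$. Since $|\nabla V|^2e^V\in L^1(\rho)$, the integral tends to zero by dominated convergence.

Starting from $\nu=T^\sharp\mu$, apply this for $i=2,\dots,r$ in turn, each time making the $i$-th diagonal entry at most $\eta/(r-1)$. Later steps do not change the entries already treated. The composition $\Lambda$ of these maps preserves $\rho$ and involves only $z_1,\dots,z_r$. Thus $\tilde T=T\circ\Lambda$ has the required properties.

(b) Call $T$ *regular* if its $\tau$ is given by Lemma 2. By (2), the residual of a regular map has log-ratio $(\log f-h(U_r^\top\cdot))\circ T$ plus a constant, so it is admissible. By (a), it suffices to show that $\mathcal K^\star$ is the infimum of $\mathcal K$ over regular maps. We use the fact that every bounded measurable function on $\mathbb R^r$ is an almost everywhere limit of a uniformly bounded sequence in $C_c^\infty$.

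*Forward loss.* The chain rule for the KL divergence gives, for every $T\in\mathcal T_r(U)$,
$$\mathcal K(T)=\mathcal D_{\rm KL}(\mu\|\bar f\rho)+\mathcal D_{\rm KL}(\bar f\rho\|g\rho).\tag{10}$$
View $\bar f$ and $g$ as functions on $\mathbb R^r$. If $g\propto e^h$ with $h$ bounded, the last term equals
$$G(\mu,U)-\Big(\int h\bar f\,\mathrm d\rho_r-\log\int e^h\,\mathrm d\rho_r\Big).$$
The Donsker–Varadhan formula [6] states that the supremum of the bracket over bounded measurable $h$ is $G(\mu,U)$, which is finite by (1). By dominated convergence, the supremum over $h\in C_c^\infty$ is the same. This proves the claim and the first equality in (4). The second equality is (10) with $g=1$, and the inequality is (1) with $W=\operatorname{range}(U_\perp)$.

*Reverse loss.* Let $V=\log f$ and $D=\mathcal D_{\rm KL}(\rho\|\mu)$, so that $V\in L^1(\rho)$. Define
$$Z=\int e^{\bar V}\mathrm d\rho,\qquad g^\star=e^{\bar V}/Z,\qquad\Psi(u)=u-1-\log u\ge0.$$
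Jensen's inequality gives $e^{\bar V}\le\bar f$ and $e^{-D}\le Z\le1$. Expanding both sides shows that
$$\overline{g\,\Psi(f/g)}=g\,\Psi(g^\star/g)+g\log(1/Z)+\bar f-g^\star.\tag{11}$$
Integrating against $\rho$, we obtain
$$\mathcal K(T)=\mathcal D_{\rm KL}(g\rho\|g^\star\rho)+\log(1/Z).\tag{12}$$

Let $h_M$ be $\log g^\star$ truncated to $[-M,M]$. Then $Z_M=\int e^{h_M}\mathrm d\rho_r\to1$, by domination with $1+g^\star$. The difference $h_M-\log g^\star$ is positive only where $h_M=-M$. Hence, for $g=e^{h_M}/Z_M$,
$$\mathcal D_{\rm KL}(g\rho\|g^\star\rho)\le\frac{e^{-M}}{Z_M}\|\log g^\star\|_{L^1(\rho)}-\log Z_M\longrightarrow0.$$
For fixed $M$, dominated convergence lets us replace $h_M$ by a function in $C_c^\infty$ at arbitrarily small cost. So $\mathcal K^\star=\log(1/Z)$, and regular maps approach this value.

Finally, if $\log f$ is $C^1$ and bounded with bounded gradient, then so are $\log\bar f$ and $\bar V$. In this case regular maps attain both infima. ∎

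### A.2 Proof of Proposition 2

Let $\eta_j=\mathcal E(\pi_j)$ and let $\delta_j=\mathcal K(T_j)-\mathcal K^\star\ge0$ be the excess loss of layer $j$. By (5), $\delta_j+\eta_j/2\le\varepsilon_j$. We claim that for every $k\le d-1$
$$\sigma_k(H_j)\le\eta_j+\sigma_{k-r+1}\big(U_\perp^{j\top}H_{j-1}U_\perp^j\big).\tag{13}$$
This is trivial for $k\le0$. For $1\le k\le r-1$, apply Ky Fan's principle to $\operatorname{span}(e_2,\dots,e_{k+1})$. For $k\ge r$, identity (3) provides a subspace $W'\subset\operatorname{span}(e_{r+1},\dots,e_d)$ of dimension $k-r+1$ on which the trace of $H_j$ equals the last term of (13). Apply Ky Fan's principle to $\operatorname{span}(e_2,\dots,e_r)\oplus W'$.

Now fix $\ell$ and set
$$S_j=\sigma_{d-1-(\ell-j)(r-1)}(H_j),\qquad0\le j\le\ell-1.$$
By (13) and (6),
$$S_j\le2\varepsilon_j+\frac{S_{j-1}}{t_j}\quad(1\le j<\ell),\qquad\operatorname{Tr}\big(U_\perp^{\ell\top}H_{\ell-1}U_\perp^\ell\big)\le\frac{S_{\ell-1}}{t_\ell}.\tag{14}$$
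Moreover $S_0=\sum_{i>\ell(r-1)+1}\lambda_i$, and $S_{\ell-L}=0$ if $\ell\ge L$. So far the argument applies to either loss.

For the forward loss, invariance of the KL divergence under diffeomorphisms and (4) give
$$\mathcal D_{\rm KL}\big(\pi\|(\mathfrak T_\ell)_\sharp\rho\big)=\mathcal D_{\rm KL}\big(\pi_{\ell-1}\|(T_\ell)_\sharp\rho\big)\le\varepsilon_\ell+\frac{S_{\ell-1}}{2t_\ell}.$$
Iterating (14) down to $S_{\max(0,\ell-L)}$ yields (8), and (7) is the case $t_j=1$. Convergence in total variation follows from Pinsker's inequality. ∎

### A.3 Proof of Proposition 3

For the first assertion it suffices to consider an arbitrary sequence of $L$-layer runs, indexed by $n$, whose tolerances tend to zero, and to show that their final losses tend to zero.

Call a sequence of densities $f_n\rho$ *tame* if the functions $f_n+|\log f_n|$ are uniformly integrable under $\rho$. Since
$$\Psi(u)\le u+|\log u|\le3\Psi(u)+3,$$
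this is equivalent to uniform integrability of $\Psi(f_n)$. The constant sequence $\pi$ is tame.

*Step 1: a layer preserves tameness.* Fix a layer and suppose that its inputs $\mu=f\rho$ form a tame sequence. We use the notation of Appendix A.1 and suppress the index $n$. The numbers $D$ are bounded, and by (12) the excess loss $\delta=\mathcal D_{\rm KL}(g\rho\|g^\star\rho)$ tends to zero.

Conditional expectations preserve uniform integrability, so the functions $g^\star\le e^D\bar f$ are uniformly integrable. Pinsker's inequality gives $\|g-g^\star\|_{L^1(\rho)}\to0$, so the functions $g$ are uniformly integrable too. For $M>2$ let $A_M=\{g\notin[1/M,M]\}$. Markov's inequality gives
$$\rho(A_M)\le\frac1M+\frac{\|\log g^\star\|_{L^1(\rho)}}{\log(M/2)}+M\|g-g^\star\|_{L^1(\rho)}.$$
The norms $\|\log g^\star\|_{L^1(\rho)}$ are bounded, so $\lim_M\limsup_n\rho(A_M)=0$. The set $A_M$ depends only on $U_r^\top x$, so (11) yields
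$$\int_{A_M}g\,\Psi(f/g)\,\mathrm d\rho\le\delta+\int_{A_M}(Dg+f)\,\mathrm d\rho.$$
By uniform integrability, the right side also vanishes under $\lim_M\limsup_n$.

Let $f'=(f/g)\circ T$ be the density ratio of the new residual. Each $\Psi(f')$ is integrable, with integral $\mathcal K(T)$. Take any sets $B=B_n$ with $\rho(B)\to0$. Since $\int_{T(B)}g\,\mathrm d\rho=\rho(B)$, we have $\rho(T(B)\setminus A_M)\le M\rho(B)$. Furthermore,
$$\begin{aligned}\int_B\Psi(f')\,\mathrm d\rho&=\int_{T(B)}g\,\Psi(f/g)\,\mathrm d\rho\\&\le\int_{A_M}g\,\Psi(f/g)\,\mathrm d\rho+\int_{T(B)\setminus A_M}\big(f+M|V|+M\log M\big)\,\mathrm d\rho.\end{aligned}$$
For fixed $M$, the last integral tends to zero by tameness. Letting $M\to\infty$ afterwards shows that $\int_B\Psi(f')\,\mathrm d\rho\to0$. Since $\rho$ has no atoms, this is uniform integrability of $\Psi(f')$.

*Step 2: the last layer.* By Step 1 the inputs $f\rho$ of layer $L$ are tame. By (14) with $\ell=L$, the trace of their diagnostic matrix on $\operatorname{range}(U_\perp)$ tends to zero. Inequality (1) and Pinsker's inequality then give $\|f-\bar f\|_{L^1(\rho)}\to0$.

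Let $c_M(u)$ be $\log u$ truncated to $[-\log M,\log M]$. This function is $M$-Lipschitz. Since $c_M(\bar f)$ depends only on $U_r^\top x$, we have, with all norms in $L^1(\rho)$,
$$\|V-\bar V\|\le2\|V-c_M(\bar f)\|\le2\|V-c_M(f)\|+2M\|f-\bar f\|.$$
Let $n\to\infty$ and then $M\to\infty$. Tameness gives $\|V-\bar V\|\to0$. For every $\gamma>0$, uniform integrability of $f$ now implies
$$Z=\int fe^{\bar V-V}\,\mathrm d\rho\ge e^{-\gamma}\int_{\{|V-\bar V|\le\gamma\}}f\,\mathrm d\rho\longrightarrow e^{-\gamma}.$$
Thus $Z\to1$, and the final loss $\delta+\log(1/Z)$ tends to zero.

*Step 3: repetition.* Every residual again satisfies the hypotheses of the proposition. For the $b$-th block of $L$ layers, apply the first assertion to the current residual with $\varepsilon=2^{-b}$, and use tolerances at most $\min(\varepsilon',2^{-b})$. The divergence at the end of the block is at most $2^{-b}$. Within a block, a layer increases it by at most its tolerance, because $T(z)=Uz$ belongs to $\mathcal T_r(U)$. So the whole sequence tends to zero. ∎

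### A.4 Proof of Proposition 4

(a) Since $d-r\le r-1$, inequality (13) gives $\sigma_{d-r}(H_{\ell-1})\le2\varepsilon_{\ell-1}$. Applying (4) to the eigenvectors of $H_{\ell-1}$ shows that
$$\sup_UG(\pi_{\ell-1},U)\ge D_{\ell-1}-\varepsilon_{\ell-1}.$$
By (4) and (5), $D_\ell\le D_{\ell-1}-G(\pi_{\ell-1},U^\ell)+\varepsilon_\ell$. Together with (9) this is the stated recursion. For $\ell>m\ge1$ it implies
$$D_\ell\le D_m\prod_{j=m+1}^\ell(1-t_j)+2\sum_{j\ge m}\varepsilon_j.$$
Let $\ell\to\infty$ and then $m\to\infty$.

(b) Put $k_\ell=\dim W_\ell$. Since $W_\ell\subset\operatorname{range}(U_\perp^\ell)$ and $k_{\ell+1}\le k_\ell+r-1\le d-1$, inequality (13) gives
$$\sigma_{k_{\ell+1}}(H_\ell)\le2\varepsilon_\ell+\sigma_{k_\ell}(H_{\ell-1}).$$
Hence $\operatorname{Tr}_{W_\ell}H_{\ell-1}\le2\sum_{j<\ell}\varepsilon_j$. As $k_L=d-r$, we have $W_L=\operatorname{range}(U_\perp^L)$, and the bound on $D_L$ follows from (4) and (5).

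For the last assertion write $\mu=\pi_{\ell-1}$ and $W=W_\ell$, and let $\mu_E$ be the marginal on a subspace $E$. Any $r$-dimensional $E$ lies in $E'\oplus W$ for some $r$-dimensional $E'\subset W^\perp$. Data processing, the chain rule and convexity of the KL divergence give
$$\mathcal D_{\rm KL}(\mu_E\|\rho_E)\le\mathcal D_{\rm KL}(\mu_{E'\oplus W}\|\rho_{E'\oplus W})\le\mathcal D_{\rm KL}(\mu_{E'}\|\rho_{E'})+\mathbb E_\mu\mathcal D_{\rm KL}(\mu_{W|W^\perp}\|\rho_W).$$
By (1), the last term is at most $\sum_{j<\ell}\varepsilon_j$. ∎

### A.5 Proof of Proposition 5

*The target.* Let $X_1,N_2,\dots,N_d$ be standard normal variables and $\xi_2,\dots,\xi_d$ uniform signs, all independent. Let $\pi$ be the law of $X$, where $X_j=\xi_ja_jX_1+N_j$ for $j\ge2$. Choose $a_d>0$ with $(\frac12-c)a_d^2\ge\log2$. Then choose $a_{d-1},\dots,a_2$ in turn so that $a_j>a_{j+1}$ and
$$b_j:=\tfrac12\log(1+a_j^2)-\log2>\tfrac d2\,a_{j+1}^2.$$
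We have
$$\log\frac\pi\rho(x)=\sum_{j=2}^dv_j(x),\qquad v_j(x)=\log\cosh(a_jx_1x_j)-\tfrac12a_j^2x_1^2.$$
This function is smooth and even in each coordinate, and its gradient has linear growth. So $\pi$ is admissible and $H(\pi)=\operatorname{diag}(h_1,\dots,h_d)$, with $h_j\le a_j^2$ for $j\ge2$. From $\log\cosh u\ge\xi_ju-\log2$ we get
$$\mathbb E\,v_j(X)\ge\tfrac12a_j^2-\log2\ge c\,a_j^2\ge c\,h_j.$$

The variable $X_j$ has law $\mathcal N(0,1+a_j^2)$, and its conditional entropy given $X_1$ exceeds that of $N_j$ by at most $\log2$. So the mutual information satisfies $\mathrm{MI}(X_1;X_j)\ge b_j$ for $2\le j<d$.

The left side of (1) is at least the mutual information between the $W$- and $W^\perp$-components. Hence $h_j\ge2b_j>h_{j+1}$ for $2\le j<d$, and $h_1\ge2b_2>h_3$. Also $h_d>0$, since $v_d$ depends on $x_d$. Thus $H(\pi)$ is positive definite and $\lambda_j=h_j$ for $j\ge3$.

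*The coordinates that the layers can reach.* We claim that, whenever $m=\ell(r-1)+1<d$,
$$\mathfrak T_\ell=(\Theta\oplus I_{d-m})\circ Q$$
for a diffeomorphism $\Theta$ of $\mathbb R^m$ and an orthogonal matrix $Q$. This holds for $\ell=0$. Assume it for $\ell$, and suppose that $m+r-1<d$.

Let $\nu=(\Theta\oplus I)^\sharp\pi$, so that $H_\ell=Q^\top H(\nu)Q$. The density $\nu$ is even in each coordinate $j>m$. Together with (3), applied with rank $m$, this gives
$$H(\nu)=\operatorname{diag}(H',h_{m+1},\dots,h_d)$$
for an $m\times m$ block $H'$. Mutual information is invariant under $\Theta$, so (1) yields
$$\operatorname{Tr}H'\ge2\,\mathrm{MI}(X_1,\dots,X_m;X_{m+1},\dots,X_d)\ge2b_{m+1}>d\,a_{m+2}^2\ge d\,h_{m+r}.$$
Therefore at least $r$ eigenvalues of $H(\nu)$ are strictly larger than $h_{m+r}$: the largest eigenvalue of $H'$, and $h_{m+1},\dots,h_{m+r-1}$.

Write $U=U^{\ell+1}$. The columns of $R=QU_r$ are $r$ leading eigenvectors of $H(\nu)$, so they are orthogonal to $e_{m+r},\dots,e_d$. For any $T\in\mathcal T_r(U)$ we have
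$$Q\circ T=P\circ(QU),\qquad P(x)=x+R\big(\tau(R^\top x)-R^\top x\big).\tag{15}$$
The diffeomorphism $P$ involves only the first $m+r-1$ coordinates. This proves the claim for $\ell+1$.

*The lower bound.* Let $\ell\ge1$, so that $m\ge2$. If $m\ge d$ there is nothing to prove. Otherwise, under $(\mathfrak T_\ell)_\sharp\rho$ the last $d-m$ coordinates are standard Gaussian and independent of the first $m$. The chain rule then gives
$$\mathcal D_{\rm KL}\big(\pi\|(\mathfrak T_\ell)_\sharp\rho\big)\ge\sum_{j>m}\mathbb E\,v_j(X)\ge c\sum_{j>m}\lambda_j.\qquad∎$$

## B Gaussian-preserving folds

This appendix proves Lemma 1. The fold is a rapidly oscillating shear, followed by a triangular map in the opposite variable order that restores the Gaussian measure.

For $p\in[0,1]$ let $\hat p=\min(p,1-p)$ and $\mathcal I(p)=\varphi(\Phi^{-1}(p))$, with $\mathcal I(0)=\mathcal I(1)=0$. Since $\mathcal I'=-\Phi^{-1}$, the function $\mathcal I$ is concave and increases on $[0,\frac12]$, and $\mathcal I(p)=\mathcal I(\hat p)$. We use two consequences.

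* **(I1)** The ratio $p/\mathcal I(p)$ is nondecreasing on $(0,\frac12]$ and tends to $0$ as $p\to0$.
* **(I2)** If $C\ge1$ and $\hat q\ge\hat p/C$, then $\mathcal I(q)\ge\mathcal I(p)/C$.

*Construction.* Fix $n\ge1$. Choose a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-2n,2n]$ and $|\chi'|\le1/(2n)$. Set
$$\zeta(\theta,y)=y-n\chi(y)s(\theta).$$
Then $\frac12\le\partial_y\zeta\le\frac32$. So $\zeta(\theta,\cdot)$ has an inverse $Y(\theta,\cdot)$, smooth in both variables, with $|\partial_2Y|\le2$ and $\partial_\theta Y$ bounded. Define
$$Q(y)=\int_0^1\Phi(\zeta(\theta,y))\,\mathrm d\theta,\qquad q=Q',\qquad k(\theta,y)=\frac{\varphi(\zeta(\theta,y))\,\partial_y\zeta(\theta,y)}{q(y)}.$$
The function $k$ is smooth, positive and $1$-periodic in $\theta$. It satisfies $\int_0^1k\,\mathrm d\theta=1$, and it equals $1$ for large $|y|$. Hence there is $C=C(n)\ge1$ with
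$$1/C\le k\le C,\qquad|\partial_yk|\le Ck.$$
By (I1) we can choose an integer $N\ge2$ such that $C/(N\mathcal I(1/N))\le1/(2n)$. Set
$$F(u,y)=\int_0^uk(Nw,y)\,\mathrm dw,\qquad X=\Phi^{-1}\circ F,\qquad\kappa=\Phi^{-1}\circ Q.$$
Note that $F(j/N,y)=j/N$ for $j=0,\dots,N$. The fold is
$$\Gamma_n(z_1,z_2)=\big(X(u,y),\kappa(y)\big),\qquad\text{where }u=\Phi(z_1),\quad y=Y(Nu,z_2).$$

*Invariance.* The maps $z\mapsto(u,y)$ and $(u,y)\mapsto(F,Q)$ are smooth triangular diffeomorphisms onto $(0,1)\times\mathbb R$ and $(0,1)^2$, respectively. So $\Gamma_n$ is a smooth diffeomorphism. If $z\sim\rho_2$, then $(u,y)$ has density $k(Nu,y)q(y)$. This is also the Jacobian determinant of $(u,y)\mapsto(F,Q)$. Thus $(F,Q)$ is uniform on the square, and $\Gamma_n(z)\sim\rho_2$.

*The derivative in $z_2$.* Jensen's inequality gives
$$q(y)\le\tfrac32\int_0^1\mathcal I\big(\Phi(\zeta(\theta,y))\big)\,\mathrm d\theta\le\tfrac32\,\mathcal I(Q(y)),$$
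so $0<\kappa'=q/\mathcal I(Q)\le\frac32$. For each $j$ we have $\partial_yF(j/N,y)=0$, and therefore
$$|\partial_yF(u,y)|\le C\Big|\int_{j/N}^uk(Nw,y)\,\mathrm dw\Big|=C\,|F(u,y)-j/N|.$$
Minimizing over $j$ gives $|\partial_yF|\le Cp$, where $p=\min(\hat F,1/N)$. By (I1) and the choice of $N$,
$$|\partial_yX|=\frac{|\partial_yF|}{\mathcal I(F)}\le\frac{Cp}{\mathcal I(p)}\le\frac1{2n}.$$
Since $|\partial y/\partial z_2|\le2$, we conclude that
$$|\partial_2\Gamma_n(z)|\le\frac1n+2\kappa'(y)\le4.\tag{16}$$

*The derivative in $z_1$.* From $k\ge1/C$ we get $\hat F\ge\hat u/C$. By (I2),
$$0<\varphi(z_1)\,\partial_uX=k\,\frac{\mathcal I(u)}{\mathcal I(F)}\le C^2.$$
The derivative $\partial y/\partial z_1=N\varphi(z_1)\,\partial_\theta Y$ is bounded, and so are $\partial_yX$ and $\kappa'$. Hence $\partial_1\Gamma_n$ is bounded for each $n$.

*Convergence in probability.* Let $z\sim\rho_2$. The event $|z_2|\le n$ has probability tending to one. On it, $y=z_2+n\,s(Nu)$ lies in $[-2n,2n]$, where $\chi=1$ and $\chi'=0$. There
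$$q(y)\le q_n:=\sup_{w\in\mathbb R}\int_0^1\varphi\big(w-n\,s(\theta)\big)\,\mathrm d\theta.$$
For every $M>0$,
$$q_n\le\varphi(M)+\varphi(0)\sup_{w\in\mathbb R}\operatorname{Leb}\{\theta\in[0,1]:|s(\theta)-w|\le M/n\}.$$
The supremum tends to zero as $n\to\infty$, because the law of $s(\theta)$ has a uniformly continuous distribution function. Hence $q_n\to0$.

On the same event $\kappa'(y)\le q_n/\mathcal I(Q(y))$, and $Q(y)$ is uniformly distributed on $(0,1)$ for every $n$. So $\kappa'(y)\to0$ in probability, and (16) completes the proof. ∎

## C Triangular maps

To prove Lemma 2 we use the Knothe–Rosenblatt map. Factor the normalized density proportional to $e^h\rho_r$ into its successive conditionals,
$$\prod_{i=1}^rk_i(y_1,\dots,y_i)\,\varphi(y_i).$$
Each $k_i$ is a ratio of two partial Gaussian integrals of $e^h$. So it is $C^1$, and there is $C\ge1$ with $1/C\le k_i\le C$ and $|\nabla k_i|\le Ck_i$. Define
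$$F_i(y)=\int_{-\infty}^{y_i}k_i(y_1,\dots,y_{i-1},w)\,\varphi(w)\,\mathrm dw,\qquad S_i=\Phi^{-1}\circ F_i.$$
The map $S=(S_1,\dots,S_r)$ is a triangular diffeomorphism that sends the given density to $\rho_r$.

With $p=\Phi(y_i)$ we have $\hat p/C\le\hat F_i\le C\hat p$. By (I2),
$$\partial_iS_i=k_i\,\frac{\mathcal I(p)}{\mathcal I(F_i)}\in[C^{-2},C^2].$$
For $j<i$, differentiating the integrals that define $F_i$ and $1-F_i$ gives $|\partial_jF_i|\le C\hat F_i$. By (I1),
$$|\partial_jS_i|\le\frac{C\hat F_i}{\mathcal I(\hat F_i)}\le\frac C{2\,\mathcal I(1/2)}.$$
Thus $\nabla S$ is triangular and bounded, with diagonal bounded away from zero. Its inverse matrix is therefore bounded, and $\tau=S^{-1}$ has the required properties. ∎
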